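\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\title{A/B/n Testing with Control and Any Number of Subpopulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an A/B/n test with binary responses in a population divided into $J$ subpopulations. The goal is to find all arms that beat a control, with risk at most $\delta$. The optimal sample complexity is known when $J$ is fixed and $\delta\to0$, a limit in which learning the subpopulation means costs nothing. We determine it, with the exact constant, uniformly in $J$. One policy is within a factor $1+o(1)$ of the best policy that knows the instance up to a relabelling of the subpopulations, whether $J$ is bounded or far larger than the number of samples. This holds when the subpopulation is chosen by the experimenter, seen before the arm is chosen, or seen afterwards. The constant is a new characteristic time, in which Kullback--Leibler divergences give way to a rate-distortion function, and sampling proportions to adaptive rules run inside each subpopulation. It depends continuously on $J/\ln(1/\delta)$ and equals the classical one when this ratio vanishes. Otherwise the classical bound can be off by an arbitrarily large factor, and it can hide an arbitrarily large benefit of choosing the subpopulations.
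\end{abstract}

\section{Introduction}

A website that compares several variants with a control usually knows something about each visitor: a time slot, a country, a device, often an identifier. Crossing a few such features cuts the traffic into a very large number of subpopulations. Small subpopulations are more homogeneous, which should shorten the experiment. But each has its own unknown means, and each receives few visits. The experimenter needs to know what the stratification is worth once both effects are counted.

Russac et al.~\cite{russac} formalised the search for the Arms Better than the Control with Subpopulations as the ABC-S problem. For three modes of interaction with the subpopulations, they proved that the optimal number of samples at risk $\delta$ is $(T^\star(\vmu)+o(1))\ln(1/\delta)$. Their limit keeps the instance $\vmu$, and hence the number $J$ of subpopulations, fixed. It therefore sees only the first effect: refining the stratification never increases $T^\star(\vmu)$. The second effect is not small. With equally weighted subpopulations, their likelihood ratio statistic is zero until half of the subpopulations have been visited, because the others could cancel any observed gap. Their policy then needs at least $J/2$ samples, although a policy that ignores the labels needs $O(\ln(1/\delta))$.

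This paper gives the exact first-order sample complexity for all $J$ at once. It is governed by the empirical distribution $G$ of the subpopulation means and by the ratio $\rho=J/\ln(1/\delta)$. We define a characteristic time $T^\star(G,\rho)$, prove that no policy stops earlier (Theorem~\ref{th:lower}), and construct a policy that attains it without knowing $G$ (Theorem~\ref{th:upper} and Corollary~\ref{cor:uniform}). There are three regimes.
\begin{itemize}
\item For $\rho=0$ the bound of \cite{russac} is attainable, even if $J\to\infty$. The condition $J=o(\ln(1/\delta))$ is sharp (Proposition~\ref{prop:sharp}).
\item For $0<\rho<\infty$ a typical subpopulation is sampled a bounded number of times, and its means are never learned. The closest alternative is then a random instance, whose cost is a rate-distortion function.
\item For $\rho=\infty$ the labels are useless to a learner who only observes them. A learner who chooses them can still gain an arbitrarily large factor (Proposition~\ref{prop:example}).
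\end{itemize}
The results are for Bernoulli responses, a fixed number of arms, overall gaps bounded away from zero, and a fixed number of classes of equally weighted subpopulations. No structure is assumed on the subpopulation means.

\paragraph{Related work.}
The characteristic time and Track-and-Stop are due to Garivier and Kaufmann~\cite{gk}. Kato and Ariu~\cite{kato} treat best arm identification with a fixed finite set of contexts, in parallel with \cite{russac}. Degenne and Serr\'e~\cite{ds} obtain the exact rate of identification in very general models, for an instance that is fixed while $\delta\to0$. Cho and Kallus~\cite{cho} handle general covariates under an asymptotic relaxation of the error constraint. Shahverdikondori et al.~\cite{shah} study active choice of contexts for simple regret. Averaging over relabellings is the usual benchmark for problems with many arms~\cite{clq,sjr,yao}, where the bounds hold up to constant factors. The idea goes back to Robbins' compound decision theory~\cite{robbins}.

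The closest antecedent of our formula is the work of Chen and Wang~\cite{chenwang} on anonymous detection. They test between two known lists of distributions given in unknown order, from one observation of each. Their error exponent is the minimum in \eqref{eq:census} below, with the law of $\Lambda$ prescribed and finitely supported. Here neither list is known, and the sampling and stopping are adaptive. Lee and Valiant~\cite{leevaliant} use adaptive rules on individual coins to estimate a mixture of coins, optimally up to constants. Products of per-stratum e-values are used in \cite{turner,spertus}. Our test statistics come from the first-order conditions behind Csisz\'ar's dual form of the rate-distortion function~\cite{csiszar} and behind growth-optimal e-values~\cite{safe}. To our knowledge, no exact constant was known for ABC-S with a growing number of subpopulations.

Section~\ref{sec:complexity} defines the characteristic time and states the lower bound. Section~\ref{sec:alg} gives the policy, and Section~\ref{sec:example} works out an example. All proofs are in the appendices.

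\section{The complexity of the ABC-S problem with many subpopulations}\label{sec:complexity}

\subsection{Mathematical framework}

The arms are $0,\dots,K$, and arm $0$ is the control. The population consists of $C$ \emph{segments}, with known frequencies $\alpha_c>0$ summing to one and known importances $\beta_c\in\mathbb R$. Segment $c$ is divided into $J_c\ge1$ subpopulations, each of frequency $\alpha_c/J_c$ and importance $\beta_c/J_c$. We keep $K$, $C$, $\alpha$ and $\beta$ fixed. The numbers $J_c$ are known and arbitrary. Taking all $J_c=1$ gives the Bernoulli model of \cite{russac}, and $C=1$ gives $J$ equally weighted subpopulations.

An instance $\vmu$ assigns a vector $\theta_i\in\Theta=[0,1]^{K+1}$ to each subpopulation $i$. Its \emph{profile} is $G^{\vmu}=(G^{\vmu}_c)_c$, where $G^{\vmu}_c$ is the empirical law of the $\theta_i$ in segment $c$. We write $\bar F$ for the mean of a law $F$ on $\Theta$. For any tuple $G=(G_c)_c$ of laws on $\Theta$, the quality of arm $a$ is $\mu_a=\sum_c\beta_c\bar G_{c,a}$, and the correct answer is $S(G)=\{b\ge1:\mu_b>\mu_0\}$. The \emph{gap} is $\min_{b\ge1}|\mu_b-\mu_0|$, and $G$ is \emph{identifiable} if its gap is positive. Given an answer $S$, by default $S(G)$, define the linear forms
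\[
\Delta_b(x)=x_b-x_0\quad\text{if } b\in S,\qquad \Delta_b(x)=x_0-x_b\quad\text{if } b\notin S,\qquad 1\le b\le K.
\]
We write $d$ for the Bernoulli Kullback--Leibler divergence, use $0\cdot\infty=0$, and set $L=\ln(1/\delta)$.

\paragraph{Modes of interaction.}
Round $r$ involves a subpopulation $I_r$, an arm $A_r$, and a Bernoulli response $X_r$ with mean $\theta_{I_r,A_r}$. We use the modes of \cite{russac}. In the \emph{active} mode the learner chooses $I_r$ and $A_r$. In the two \emph{passive} modes $I_r$ is drawn independently according to the frequencies. It is revealed before $A_r$ is chosen in the \emph{proportional} mode, and afterwards in the \emph{agnostic} mode. Their fourth, \emph{oblivious}, mode never reveals $I_r$, so the $J_c$ play no role in it.

\paragraph{The benchmark.}
A possibly randomised policy with stopping time $\tau$ and output $\hat S$ is \emph{$\delta$-correct} if $\PP_{\vmu}(\tau<\infty,\hat S\ne S(G^{\vmu}))\le\delta$ on every identifiable instance. This includes the safely calibrated policies of \cite{russac}, stopped at level $\delta$. Let $\bar\PP_{\vmu}$ be the law of the experiment after the labels have been permuted uniformly at random within each segment, and let
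\[
\OPT_\delta(\vmu)=\inf_{\delta\text{-correct policies}}\bar\E_{\vmu}[\tau].
\]
The competing policy may be tuned to the exact profile of $\vmu$. It only lacks the knowledge of which subpopulation carries which vector.

A sequence of problems $(\delta_k,\vmu^k)$ \emph{converges to $(G,\rho)$} if $\delta_k\to0$, the profiles converge weakly to an identifiable $G$, and $J_c/L\to\rho_c\in[0,\infty]$ for every $c$. By compactness, every sequence with $\delta_k\to0$ and gaps bounded below has a convergent subsequence. We usually omit the index $k$.

\subsection{General form of the sample complexity}

The \emph{record} of a subpopulation is the table $h=(h_{a,o})$ that counts the responses $o\in\{0,1\}$ obtained from each arm $a$. Its total is $|h|$, the empty record is $\emptyset$, and $\ee_{a,o}$ is the record of a single response. Put
\[
p_\theta(h)=\prod_a\theta_a^{h_{a,1}}(1-\theta_a)^{h_{a,0}},\qquad p_F(h)=\int p_\theta(h)\,F(\mathrm d\theta).
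\]
A \emph{local rule} of depth $M\ge1$ is a randomised adaptive procedure that takes at most $M$ samples from one subpopulation. Its final record $H$ has a law of the form $P^w_\theta(h)=w(h)p_\theta(h)$, where $w\ge0$ does not depend on $\theta$. We identify the rule with $w$. We write $P^w_F=wp_F$, and $\E^w_F$ for the corresponding expectation.

Consider one segment, with profile $G$. We use three kinds of \emph{allocations}. Each has a \emph{load}, which is its number of samples in units of $L$. Each also has a function $R$ on $\Theta$, which measures the evidence, in units of $L$, against the claim that the mean vector of the segment is $x$.
\begin{itemize}
\item An \emph{informed allocation} is a measurable map $v:\Theta\to\mathbb R_+^{K+1}$, with load $\int\sum_av_a\,\mathrm dG$ and
\begin{equation}\label{eq:informed}
R(x)=\inf\Big\{\int\sum_a v_a(\theta)\,d(\theta_a,\lambda_a(\theta))\,G(\mathrm d\theta)\ :\ \lambda:\Theta\to\Theta\text{ measurable},\ \int\lambda\,\mathrm dG=x\Big\}.
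\end{equation}
\item A \emph{census} is a number $\kappa>0$ and a local rule $w$, with load $\kappa\,\E^w_G|H|$ and
\begin{equation}\label{eq:census}
R(x)=\kappa\inf\Big\{\E\,\KL\big(\Law(H\mid\Lambda),P^w_\Lambda\big)\ :\ H\sim P^w_G,\ \Lambda\in\Theta,\ \E\Lambda=x\Big\}.
\end{equation}
The infimum is over joint laws of $(H,\Lambda)$. This describes running $w$ on every one of $\kappa L$ subpopulations.
\item A \emph{survey} is also a pair $(\kappa,w)$, with the same load and
\begin{equation}\label{eq:survey}
R(x)=\kappa\inf\big\{\KL(P^w_G,P^w_F)\ :\ \bar F=x\big\}.
\end{equation}
This describes running $w$ on $\kappa L$ subpopulations drawn at random.
\end{itemize}
With $I$ the mutual information, the objective in \eqref{eq:census} is
\begin{equation}\label{eq:rd}
\E\,\KL\big(\Law(H\mid\Lambda),P^w_\Lambda\big)=I(H;\Lambda)+\E\ln\frac{p_G(H)}{p_\Lambda(H)}.
\end{equation}
This is a rate-distortion problem. The alternative explains each record $H$ by a vector $\Lambda$ of its own. It pays for the loss of fit, and for the information about $H$ that it used to choose $\Lambda$.

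Let $\mathcal C(t)$ be the set of tuples of allocations, one per segment, that are feasible within $tL$ rounds. It is specified in the next subsection. Define
\begin{equation}\label{eq:T}
\Gamma(t)=\sup_{\mathcal C(t)}\ \min_{b\ge1}\ \inf\Big\{\sum_cR_c(x_c):\sum_c\beta_c\Delta_b(x_c)\le0\Big\},
\qquad T^\star(G,\rho)=\inf\{t>0:\Gamma(t)\ge1\}.
\end{equation}
We call the quantity under the supremum the \emph{value} of the tuple.

\begin{theorem}\label{th:lower}
Consider any of the three modes, a sequence of problems converging to $(G,\rho)$, and any $\delta$-correct policies. For every $t<T^\star(G,\rho)$ we have $\bar\PP_{\vmu}(\tau\le tL)\to0$. In particular,
\[
\liminf\frac{\OPT_\delta(\vmu)}{\ln(1/\delta)}\ge T^\star(G,\rho).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A policy may let the samples of one subpopulation depend on the responses of all the others. We show that, on an event of probability $e^{-o(L)}$, it nevertheless produces the same records as independent copies of one local rule. We then build a random alternative against that rule.

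\subsection{Influence of the mode of interaction}

In every mode, segment $c$ uses an informed allocation if $\rho_c=0$, a census with $\kappa=\rho_c$ if $0<\rho_c<\infty$, and a survey if $\rho_c=\infty$.

The passive modes require two special local rules. A \emph{single pull} draws one arm at random and samples it once. In a \emph{Poisson rule} of duration $n$ and depth $M$, visitors arrive as a unit-rate Poisson process on $[0,n]$. Each of the first $M$ visitors is given an arm, chosen from the arrival times and responses so far, and later visitors are ignored. The set $\mathcal C(t)$ is as follows.
\begin{itemize}
\item \emph{Active mode.} The loads sum to at most $t$.
\item \emph{Proportional mode.} An informed allocation has $\sum_av_a(\theta)=\alpha_ct$ for all $\theta$. A census uses a Poisson rule of duration $\alpha_ct/\kappa$. A survey uses a single pull and has $\kappa=\alpha_ct$.
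\item \emph{Agnostic mode.} The proportional constraints hold, and one distribution $u$ on the arms is shared by all segments. Informed allocations have $v_a\equiv\alpha_ctu_a$, and local rules draw every arm independently from $u$.
\end{itemize}
These sets are nested, so $T^\star_{\rm active}\le T^\star_{\rm proportional}\le T^\star_{\rm agnostic}$ for every $(G,\rho)$.

\subsection{Influence of the number of subpopulations}

The two ends of the range of $\rho$ connect \eqref{eq:T} with the known theory. For a fixed instance and $\rho=0$, substitute $v_a(\theta_i)=tJ_c\,\omega_{a,i}$ in \eqref{eq:informed}. Then $\Gamma(t)/t$ becomes the max-min problem of \cite[Theorem~1]{russac} over sampling proportions $\omega$. (By concavity, subpopulations of one segment with equal means may be given equal proportions.) Thus $T^\star(G^{\vmu},0)$ is their $T^\star(\vmu)$.

For a single pull with arm distribution $u$, \eqref{eq:survey} equals $\kappa\sum_au_ad(\bar G_a,x_a)$. So in the passive modes, $T^\star(G,\infty)$ is their characteristic time for the instance in which every segment has been merged into one subpopulation. For $C=1$ this is the oblivious time.

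\begin{proposition}\label{prop:sandwich}
In each mode, $T^\star$ is finite and continuous on $\{G\text{ identifiable}\}\times[0,\infty]^C$, and
\[
T^\star(G,0)\le T^\star(G,\rho)\le T^\star(G,\infty).
\]
\end{proposition}

The first inequality can be strict however small $\rho$ is.

\begin{proposition}\label{prop:sharp}
Consider the agnostic mode with $C=1$ and $\beta_1=1$. Let $G$ be identifiable, with support contained in $(0,1)^{K+1}$, and suppose that the control mean is not constant under $G$. Then $T^\star(G,\rho)>T^\star(G,0)$ for every $\rho>0$.
\end{proposition}

For such profiles, the classical bound is attainable if and only if $J=o(\ln(1/\delta))$. Both propositions are proved in Appendix~\ref{app:props}.

\section{Algorithm}\label{sec:alg}

The policy estimates the profile, not the individual means. It uses the estimate to choose a local rule and a statistic, and it runs them on fresh samples. A simple sequential test then supplies any missing evidence. Let $M=\lceil\ln\ln L\rceil$. If $L\le e^e$, only the final test is run.

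\paragraph{Running a local rule.}
A rule is run independently on $m$ \emph{units} of a segment $c$. In a census, $m$ is a multiple of $J_c$ and each subpopulation provides $m/J_c$ units. In a survey, the units are $m$ subpopulations drawn uniformly with replacement. Both are immediate in the active mode.

In the passive modes the learner stamps the rounds with the times of a unit-rate Poisson process that it simulates. For a census, each visitor is sent to a uniformly chosen unit of its subpopulation. The units then receive independent Poisson streams of rate $\alpha_c/m$, so a Poisson rule of duration $n$ takes time $mn/\alpha_c$. A survey uses the first $m$ visitors of the segment for single pulls, and we set $n=1$. Segments are served simultaneously, and visitors that are not needed are discarded. In the agnostic mode all arms are drawn from one distribution $u$, which does not require seeing $I_r$.

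\paragraph{Plans.}
A \emph{plan} for an answer $S$ specifies, for each segment, a census or a survey with $1\le m_c\le ML$ units and a rule $w_c$ of depth at most $M$. In the passive modes these must be of the form just described, with durations $n_c\le M$. The plan also specifies numbers $q_b\ge0$ and functions $f_{b,c}$ from records to $[-M,M]$ such that
\begin{equation}\label{eq:cert}
m_c\ln\E^{w_c}_F\big[e^{f_{b,c}(H)}\big]\le q_b\beta_c\Delta_b(\bar F)\qquad
\begin{cases}\text{for all point masses $F$ on $\Theta$, in a census,}\\ \text{for all laws $F$ on $\Theta$, in a survey.}\end{cases}
\end{equation}
The score $Z_b$ is the sum of $f_{b,c}(H)$ over all units of all segments. Condition \eqref{eq:cert} gives $\E e^{Z_b}\le1$ whenever $S$ is wrong about arm $b$, with no union bound over subpopulations. The \emph{evidence} and the \emph{cost} of the plan are
\[
V=\min_b\sum_cm_c\sum_hw_c(h)\,p_{G^{\vmu}_c}(h)\,f_{b,c}(h),\qquad
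\mathcal N=\begin{cases}\sum_cm_c\sum_hw_c(h)\,p_{G^{\vmu}_c}(h)\,|h|&\text{(active)},\\ \max_cm_cn_c/\alpha_c&\text{(passive)}.\end{cases}
\]

\paragraph{The sampling rule.}
Let $D=(K+1)\max_c|\beta_c|/\alpha_c$. There are three phases, each with fresh samples.
\begin{enumerate}
\item \emph{Pilot.} Let $w^\circ$ be the Poisson rule with uniform arms, duration $M^{-2}$ and depth $M+1$. Treat the segments in turn. In the active mode, run $w^\circ$ as a survey of $\lfloor ML\rfloor$ units. In a passive mode with $J_c\le ML$, run it as a census of $J_c\lfloor ML/J_c\rfloor$ units. In a passive mode with $J_c>ML$, replace $w^\circ$ by a uniform single pull and survey $\lceil L/M\rceil$ units.

For $|h|\le M$ with $w^\circ(h)>0$, let $\hat p_c(h)$ be the frequency of $h$ divided by $w^\circ(h)$. The estimated qualities $\sum_c\beta_c\hat p_c(\ee_{a,1})$ give a tentative answer $S_0$ and a gap $\hat\gamma$.
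\item \emph{Main phase.} Define $\hat V$ and $\hat{\mathcal N}$ by substituting $\hat p_c$ for $p_{G_c^{\vmu}}$. Run a plan for $S_0$ that minimises
\[
\hat{\mathcal N}+16D^2\hat\gamma^{-2}(L-\hat V)_+
\]
to within $1$, and compute the scores $Z_b$. If $\hat\gamma=0$, skip this phase. Whenever it is skipped, set $Z_b=0$.
\item \emph{Final test.} Draw subpopulations according to their frequencies, and arms uniformly. Let $W_{b,r}$ be the sum, over the first $r$ rounds of this phase, of $(K+1)(\beta_c/\alpha_c)X(\mathbf 1\{A=b\}-\mathbf 1\{A=0\})$. Here $c$, $A$ and $X$ are the segment, arm and response of the round.
\end{enumerate}

\paragraph{The threshold and the recommendation.}
For a sign $\sigma=\pm1$, let $L_{b,\sigma}=(L+\ln K-Z_b)_+$ if $\sigma$ is the sign that $S_0$ gives to $\mu_b-\mu_0$, and $L_{b,\sigma}=L+\ln K$ otherwise. Arm $b$ receives its sign $\sigma$ at the first $r\ge1$ at which, for one of the two signs,
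\[
\sigma W_{b,r}\ge D\sqrt{2r\big(L_{b,\sigma}+\ln(r(r+1))\big)}.
\]
The policy stops when all arms have a sign, and returns those with sign $+1$.

\begin{theorem}\label{th:upper}
In each of the three modes, this policy is $\delta$-correct for every $\delta\in(0,1)$ and all $J_1,\dots,J_C$. Along every sequence of problems converging to $(G,\rho)$,
\[
\lim\frac{\E_{\vmu}[\tau]}{\ln(1/\delta)}=\lim\frac{\OPT_\delta(\vmu)}{\ln(1/\delta)}=T^\star(G,\rho).
\]
\end{theorem}

\begin{corollary}\label{cor:uniform}
Fix $\gamma>0$. As $\delta\to0$, uniformly over all $J_1,\dots,J_C\ge1$ and all instances with gap at least $\gamma$,
\[
\E_{\vmu}[\tau]=(1+o(1))\,\OPT_\delta(\vmu)=(1+o(1))\,T^\star\big(G^{\vmu},(J_c/L)_c\big)\,L .
\]
\end{corollary}

The ratios $J_c/L$ are finite and positive. So the rate-distortion function \eqref{eq:census} alone gives the sample complexity for every number of subpopulations, and \eqref{eq:informed} and \eqref{eq:survey} describe its limits. The proofs are in Appendices~\ref{app:upper} and~\ref{app:props}.

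\section{Application to an A/B test with predictive subpopulations}\label{sec:example}

Take $K=C=1$ and $\beta_1=1$. Suppose that most subpopulations either always convert or never convert, while a fraction $\gamma\le1/8$ converts only under the variant. That is, $G$ gives mass $(1-\gamma)/2$ to each of $(0,0)$ and $(1,1)$, and mass $\gamma$ to $(0,1)$.

\begin{proposition}\label{prop:example}
For this profile the following hold.
\begin{enumerate}
\item In all three modes, $T^\star(G,0)\le2/\gamma$.
\item In the active mode, $T^\star(G,\rho)\le3/\gamma$ for every $\rho\in[0,\infty]$.
\item In both passive modes, for $16/\gamma\le\rho<\infty$,
\[
\min\Big\{\sqrt{\rho/\gamma},\ \frac1{12\gamma^2}\Big\}\le T^\star(G,\rho)\le\min\Big\{4\sqrt{\rho/\gamma},\ \frac2{\gamma^2}\Big\}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:example}. The fixed-$J$ theory promises $O(L/\gamma)$ samples in every mode. For large $J$ only the active learner achieves this, by trying both arms on the same subpopulation. A passive learner must wait for a subpopulation to return, and is slower by a factor of up to order $1/\gamma$. Labels still help the passive learner throughout the range $1/\gamma\ll\rho\ll1/\gamma^3$, although in this range most subpopulations are never seen.

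\section{Conclusion}

We determined the first-order sample complexity of Bernoulli ABC-S uniformly in the number of subpopulations, in all three modes that reveal them. With many subpopulations, what must be learned is their profile, and what must be optimised is a rule applied within each of them.

Several questions remain. We give no rate for the $o(1)$ terms, and we do not cover gaps that shrink with $\delta$. The choice of a plan involves only records of length $O(\ln\ln L)$, but we make no claim about its computational cost. Finally, unlike Track-and-Stop, our sampling rule depends on $\delta$. We do not know whether this can be avoided when $0<\rho<\infty$.

\appendix

\section{General form of the characteristic time: proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{lemma}\label{lem:convex}
For every allocation, $R$ is nonnegative and convex, and $R(x)\le\mathrm{load}\cdot\ln4$ for $x\in[1/4,3/4]^{K+1}$.
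\end{lemma}
\begin{proof}
Convexity follows from that of the divergence, by averaging two maps $\lambda$, two joint laws of $(H,\Lambda)$, or two laws $F$. For the bound take $\lambda\equiv x$, $\Lambda\equiv x$, or $F$ the point mass at $x$. Then use $d(\theta_a,x_a)\le\ln4$ and $p_G(h)/p_x(h)\le4^{|h|}$.
\end{proof}

For each $b$, fix points $x^\circ_{b,c}\in[1/4,3/4]^{K+1}$ with $\beta_c\Delta_b(x^\circ_{b,c})=-|\beta_c|/2$. Identifiability forces $\beta\neq0$, so these points satisfy the constraint in \eqref{eq:T} strictly. In particular $\Gamma(t)\le t\ln4$ and $T^\star\ge1/\ln4$. We will also use the elementary bound
\begin{equation}\label{eq:shrink}
d\big(x,(1-\eta)y+\eta/2\big)\le d(x,y)-\ln(1-\eta),\qquad x,y\in[0,1],\ 0<\eta<1 .
\end{equation}

Fix $t>0$ such that $\bar\PP_{\vmu}(\tau\le tL)$ does not tend to $0$. We must show that $\Gamma(t)\ge1$. We pass to subsequences freely. Let $E=\{\tau\le tL,\ \hat S=S(G)\}$. Since $S(G^{\vmu})=S(G)$ eventually, we may assume that $\bar\PP_{\vmu}(E)$ is bounded away from $0$.

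Run the policy for exactly $N=\lceil tL\rceil$ rounds, continuing in a fixed way if it has stopped. A path $\omega=(I_r,A_r,X_r)_{r\le N}$ gives each subpopulation a record $h_i$. For every instance $\boldsymbol\lambda=(\lambda_i)_i$,
\begin{equation}\label{eq:factor}
\PP_{\boldsymbol\lambda}(E\cap\{\text{the path is }\omega\})=\pi(\omega)\prod_ip_{\lambda_i}(h_i),
\end{equation}
where $\pi(\omega)\ge0$ does not depend on $\boldsymbol\lambda$. Writing $\bar\lambda_c$ for the mean vector of segment $c$, we have
\begin{equation}\label{eq:correct}
\sum_c\beta_c\Delta_b(\bar\lambda_c)<0\text{ for some }b\quad\Longrightarrow\quad\PP_{\boldsymbol\lambda}(E)\le\delta .
\end{equation}
For identifiable $\boldsymbol\lambda$ this is $\delta$-correctness. Identifiable instances are dense and \eqref{eq:factor} is continuous, so it holds in general.

\subsection{A reference model}

We replace the random permutations by a model $\tilde\PP$ with independent subpopulations. In the segments with $\rho_c=0$, fix an arrangement $(\theta_i)$ of the vectors that maximises the conditional probability of $E$, and put $\tilde p_i=p_{\theta_i}$.

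In a segment with $\rho_c>0$, let $j=\lceil\ln L\rceil$ and round every coordinate $x$ to $x'=(\lfloor jx\rfloor+1)/(j+2)$. The rounded profile $\tilde G_c$ has at most $(j+1)^{K+1}$ atoms and converges weakly to $G_c$. Under $\tilde\PP$ the vectors of this segment are i.i.d.\ from $\tilde G_c$, and we put $\tilde p_i=p_{\tilde G_c}$. Then \eqref{eq:factor} holds for $\tilde\PP$, with $\tilde p_i$ in place of $p_{\lambda_i}$.

\begin{lemma}
$\tilde\PP(E)\ge e^{-o(L)}$.
\end{lemma}
\begin{proof}
We have $x\le(1+2/j)x'$ and $1-x\le(1+2/j)(1-x')$. So rounding loses at most a factor $(1+2/j)^N=e^{o(L)}$ in \eqref{eq:factor}.

Now fix a path and a segment in which $n\le N$ subpopulations are visited. Under a random permutation, their rounded vectors form a sample without replacement from a population with empirical law $\tilde G_c$. Let $\hat F$ be a possible empirical law of this sample, and let $z=\mathrm d\hat F/\mathrm d\tilde G_c$. The population mean of $z$ is $1$. By Maclaurin's inequality, the product of $z$ over the sample has expectation at most $1$. Hence $\hat F$ has probability at most $e^{-n\KL(\hat F,\tilde G_c)}$.

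Under i.i.d.\ sampling, $\hat F$ has probability at least $(n+1)^{-(j+1)^{K+1}}e^{-n\KL(\hat F,\tilde G_c)}$, by the standard bound on type classes \cite[Chapter~11]{cover}. Both laws are exchangeable. So the ratio of the probabilities of any ordered sample is at most $(N+1)^{(j+1)^{K+1}}=e^{o(L)}$. Summing \eqref{eq:factor} over paths proves the claim.
\end{proof}

\subsection{From a policy to an allocation}

A \emph{counter} is a process $s\mapsto L^{-1}\sum_{r\le sL}\zeta_r$ on $[0,t]$, linearly interpolated, where $\zeta_r\in[-2,2]$ is a function of the first $r$ rounds. We use the countably many counters named below, and the $\tilde\PP$-martingales obtained from them by subtracting conditional expectations. By the Arzel\`a--Ascoli theorem, this family takes values in a fixed compact metric space.

Cover that space by $e^{o(L)}$ balls whose radius tends to $0$. Choose the ball that carries the largest part of $\tilde\PP(E)$, and pass to a subsequence along which the centres converge. This gives events $E'\subset E$ with
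\[
\tilde\PP(E')\ge e^{-o(L)},
\]
on which every counter converges uniformly to a deterministic Lipschitz function. The limit of a martingale counter is zero, since otherwise the Azuma--Hoeffding inequality would give $\tilde\PP(E')\le e^{-\Omega(L)}$. All limits below are uniform over the paths of $E'$.

Let $U_s(a)$ be the limit of the counter of pulls of arm $a$, and let $u=U_t/t$. Fix an integer $M\ge2$. We now define an allocation for each segment, omitting the index $c$.

\paragraph{The case $\rho=0$.}
Take $\varphi$ in a countable dense subset of the unit ball of continuous functions on $\Theta$. Sum $\varphi(\theta_{I_r})$ over the rounds of the segment with $(A_r,X_r)=(a,o)$. The convergence of these counters shows that the measures which put mass $(h_i)_{a,o}/L$ at each $\theta_i$ converge weakly, to measures $\nu_{a,o}$. Put $\nu_a=\nu_{a,0}+\nu_{a,1}$.

The martingales for the responses give $\nu_{a,1}(\mathrm d\theta)=\theta_a\nu_a(\mathrm d\theta)$. Those for the arrivals give $\sum_a\nu_a=\alpha tG$ in the proportional mode, and $\nu_a=\alpha tu_aG$ in the agnostic mode. Let $v_a$ be the density of the part of $\nu_a$ that is absolutely continuous with respect to $G$. In the passive modes, a version of $v$ satisfies the constraints of $\mathcal C(t)$.

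\paragraph{The case $\rho>0$.}
Count the rounds in which a subpopulation of the segment, with current record $h$, is given arm $a$ and responds $o$. Let $y_s(h,a,o)$ be the limit of this counter, and let $y_s(h,a)=\sum_oy_s(h,a,o)$. Let $m_s(h)$ be the limit of $L^{-1}$ times the number of subpopulations with record $h$. It is defined for $h\neq\emptyset$, and also for $h=\emptyset$ if $\rho<\infty$. Then
\begin{equation}\label{eq:flow}
m_s(h)=m_0(h)+\sum_{a,o}y_s(h-\ee_{a,o},a,o)-\sum_ay_s(h,a),
\end{equation}
where $m_0(\emptyset)=\rho$, $m_0(h)=0$ otherwise, and tables with a negative entry are omitted. Under $\tilde\PP$, such a subpopulation responds $o$ with conditional probability $p_{\tilde G}(h+\ee_{a,o})/p_{\tilde G}(h)$, given the past, $I_r$ and $A_r$. Therefore
\begin{equation}\label{eq:response}
p_G(h)\,y_s(h,a,o)=p_G(h+\ee_{a,o})\,y_s(h,a).
\end{equation}
By induction on $|h|$, no flow enters or leaves a record with $p_G(h)=0$, so such records can be ignored. We construct $\kappa$ and a rule $w$ of depth $M$ such that
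\begin{equation}\label{eq:match}
\kappa P^w_G(h)=m_t(h)\qquad\text{whenever $|h|<M$ and $m_t(h)$ is defined.}
\end{equation}

\emph{Active mode.} Take $\kappa=\rho$ if $\rho<\infty$, and $\kappa=t$ otherwise. Put $\iota(\emptyset)=\kappa$, and $\iota(h)=\sum_{a,o}y_t(h-\ee_{a,o},a,o)$ for $h\ne\emptyset$. Then $\sum_ay_t(h,a)\le\iota(h)$. At a record with $|h|<M$ and $\iota(h)>0$, the rule pulls arm $a$ with probability $y_t(h,a)/\iota(h)$. Otherwise it stops. By \eqref{eq:response} and induction, under $G$ it reaches each $h$ with $|h|\le M$ with probability $\iota(h)/\kappa$. This gives \eqref{eq:match}, and the load is $\sum_{|h|<M}\sum_ay_t(h,a)$.

\emph{Passive modes, $\rho<\infty$.} Take $\kappa=\rho$. The arrival martingales give $\sum_a\dot y_s(h,a)=(\alpha/\rho)m_s(h)$ for almost every $s$. We can thus write $\dot y_s(h,a)=(\alpha/\rho)m_s(h)u_s(a\mid h)$, for distributions $u_s(\cdot\mid h)$ on the arms. Consider visitors arriving at rate $\alpha/\rho$ on $[0,t]$, with arms drawn from $u_s(\cdot\mid h)$. After rescaling time and truncating at depth $M$, this is a Poisson rule of duration $\alpha t/\rho$.

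By \eqref{eq:flow} and \eqref{eq:response}, $m_s/\rho$ solves the forward equations of its record under $G$, for $|h|<M$. The equation for $h$ is linear and involves only $h$ and shorter records. The solution is therefore unique, and \eqref{eq:match} follows.

In the agnostic mode $I_r$ is independent of the past and of $A_r$, so the martingales give $u_s(a\mid h)=\dot U_s(a)$. Before truncation, the numbers of pulls of the arms are then independent Poisson variables with means $\alpha U_t(a)/\rho$. Replacing $\dot U_s$ by the constant $u$ therefore preserves \eqref{eq:match}.

\emph{Passive modes, $\rho=\infty$.} A visitor comes from an already visited subpopulation of the segment with conditional probability at most $N/J\to0$. Hence $y_t(h,a)=0$ for $h\ne\emptyset$, and $\sum_ay_t(\emptyset,a)=\alpha t$. Take $\kappa=\alpha t$ and the single pull with probabilities $y_t(\emptyset,a)/\kappa$. In the agnostic mode these equal $u_a$.

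\medskip
In the active mode, the load of each segment is at most the limit of its number of rounds divided by $L$. So in every mode the resulting tuple belongs to $\mathcal C(t)$.

\subsection{Constructing a random instance in the alternative}

\begin{lemma}\label{lem:alt}
Let $\eps>0$, and let $M$ be large enough in terms of $\eps,t,\alpha,\rho$. For each segment, and each $x$ with $R(x)<\infty$, there are laws $\Pi$ on the vectors $(\lambda_i)$ of the segment, not depending on the path, such that on $E'$
\[
\int\mathbf 1\{\|\bar\lambda-x\|_\infty\le\eps\}\prod_i\frac{p_{\lambda_i}(h_i)}{\tilde p_i(h_i)}\,\mathrm d\Pi\ \ge\ \exp\big(-L(R(x)+\eps+o(1))\big).
\]
Paths of $\tilde\PP$-probability zero are excluded.
\end{lemma}
\begin{proof}
\emph{Case $\rho=0$.} Take a map $\lambda$ within $\eps/2$ of the infimum in \eqref{eq:informed}. Set $\lambda(\theta)=\theta$ on a $G$-null set that carries the singular parts of the $\nu_a$. Replace $\lambda$ by $(1-\eta)\lambda+\eta/2$ for a small $\eta$, using \eqref{eq:shrink}. Then approximate it in $L^1(G+\sum_a\nu_a)$ by a continuous map into $[\eta/2,1-\eta/2]^{K+1}$. We obtain a continuous $\lambda$ with
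\[
\Big\|\int\lambda\,\mathrm dG-x\Big\|_\infty<\eps,\qquad\sum_a\int d(\theta_a,\lambda_a(\theta))\,\nu_a(\mathrm d\theta)\le R(x)+\eps .
\]
Let $\Pi$ be the point mass at $\lambda_i=\lambda(\theta_i)$. Then $\bar\lambda\to\int\lambda\,\mathrm dG$. The functions $\ln\frac{\theta_a}{\lambda_a(\theta)}$ and $\ln\frac{1-\theta_a}{1-\lambda_a(\theta)}$ are upper semicontinuous and bounded above. The portmanteau theorem and $\nu_{a,1}=\theta_a\nu_a$ give
\[
\limsup\frac1L\sum_i\ln\frac{p_{\theta_i}(h_i)}{p_{\lambda_i}(h_i)}\le\sum_a\int d(\theta_a,\lambda_a(\theta))\,\nu_a(\mathrm d\theta),
\]
as required.

\emph{Case $0<\rho<\infty$.} Take a pair $(H,\Lambda)$ in \eqref{eq:census} with $\kappa\,\E\ell(H,\Lambda)\le R(x)+\eps/2$, where
\[
\ell(h,\lambda)=\ln\frac{\PP(H=h\mid\Lambda=\lambda)}{P^w_\lambda(h)} .
\]
Since $\E e^{-\ell}\le1$, the variable $\ell$ is integrable. The load is at most $t$, so $z=\PP(|H|=M)\le t/(\kappa M)$. Jensen's inequality gives $\E[\ell;|H|=M]\ge z\ln z$, and hence
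\begin{equation}\label{eq:short}
\kappa\,\E[\ell;|H|<M]\le R(x)+\eps/2+\kappa z\ln(1/z).
\end{equation}
Let $F$ be the law of $\Lambda$, and $Q_h$ its law given $H=h$. By Bayes' rule,
\begin{equation}\label{eq:tilt}
\frac{p_\lambda(h)}{p_G(h)}F(\mathrm d\lambda)\ge e^{-\ell(h,\lambda)}Q_h(\mathrm d\lambda)\qquad\text{if }P^w_G(h)>0 .
\end{equation}

Under $\Pi$, let the $\lambda_i$ be i.i.d.\ from $(1-\frac1M)F+\frac1M\tilde G$. Call $i$ \emph{regular} if $|h_i|<M$ and $P_G^w(h_i)>0$. By \eqref{eq:match}, each such record $h$ occurs $(\kappa P^w_G(h)+o(1))L$ times, and at most $(t/M+o(1))L$ subpopulations are irregular.

For an irregular $i$, keep only the component $\frac1M\tilde G$ of the prior. Multiplied by $p_{\lambda_i}(h_i)/p_{\tilde G}(h_i)$, it has total mass $1/M$. For a regular $i$, keep only $(1-\frac1M)F$ and apply \eqref{eq:tilt}. Replacing $p_{\tilde G}$ by $p_G$ costs a factor $e^{o(L)}$ in total, since there are finitely many regular records.

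When the regular $\lambda_i$ are independent with laws $Q_{h_i}$, the law of large numbers gives, in probability,
\[
\frac1L\sum_{i\text{ regular}}\ell(h_i,\lambda_i)\to\kappa\,\E[\ell;|H|<M],\qquad
\frac1J\sum_{i\text{ regular}}\lambda_i\to\E[\Lambda;|H|<M].
\]
The second limit implies $\|\bar\lambda-x\|_\infty\le t/(\rho M)+o(1)$, whatever the irregular $\lambda_i$ are. For $M>t/(\rho\eps)$, the integral in the lemma is therefore at least
\[
(1-1/M)^{J}\,M^{-tL/M}\exp\big(-\kappa L\,\E[\ell;|H|<M]-o(L)\big).
\]
With \eqref{eq:short}, this proves the claim for large $M$.

\emph{Case $\rho=\infty$.} Take $F$ with $\bar F=x$ and $\kappa\KL(P^w_G,P^w_F)\le R(x)+\eps/2$. Then \eqref{eq:short} holds with $\ell(h)=\ln(p_G(h)/p_F(h))$, by the same argument. Use the same form of prior.

The unvisited subpopulations have likelihood ratio $1$ and form a fraction $1-o(1)$ of the segment. With probability tending to $1$, their vectors ensure $\|\bar\lambda-x\|_\infty\le1/M+o(1)$, whatever the other vectors are. Integrate out the at most $N$ visited subpopulations. A regular one contributes at least $(1-1/M)p_F(h_i)/p_{\tilde G}(h_i)$, and an irregular one at least $1/M$. This gives the previous bound with $N$ in place of $J$.
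\end{proof}

\subsection{End of the proof}

Let $0<\eps<1/6$, and take $M$ as in Lemma~\ref{lem:alt}. Our tuple lies in $\mathcal C(t)$. So there are $b$ and $(x_c)$ with $\sum_c\beta_c\Delta_b(x_c)\le0$ and $\sum_cR_c(x_c)\le\Gamma(t)+\eps$. Replace $x_c$ by $(1-6\eps)x_c+6\eps x^\circ_{b,c}$. By Lemma~\ref{lem:convex}, the new points satisfy
\[
\sum_c\beta_c\Delta_b(x_c)\le-3\eps\|\beta\|_1,\qquad\sum_cR_c(x_c)\le\Gamma(t)+\eps+6\eps t\ln4 .
\]
Every instance with $\|\bar\lambda_c-x_c\|_\infty\le\eps$ for all $c$ is thus covered by \eqref{eq:correct}. Integrate \eqref{eq:factor} over these instances, against the product of the priors of Lemma~\ref{lem:alt}, and sum over the paths of $E'$. This gives
\[
e^{-L}=\delta\ge\tilde\PP(E')\exp\Big(-L\big(\Gamma(t)+(1+C+6t\ln4)\eps+o(1)\big)\Big).
\]
Since $\tilde\PP(E')\ge e^{-o(L)}$ and $\eps$ is arbitrary, $\Gamma(t)\ge1$. \qed

\section{Asymptotic optimality: proof of Theorem~\ref{th:upper}}\label{app:upper}

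In this appendix $M=\lceil\ln\ln L\rceil$, as in the policy. The pilot estimates take finitely many values, so the choice of the plan raises no measurability issue.

\subsection{Correctness}

Condition on the pilot, and let $\Delta_b$ refer to $S_0$. The units are independent. In a census, apply \eqref{eq:cert} to the vector of each unit; these vectors average to $\bar G_c^{\vmu}$. In a survey, apply it with $F=G^{\vmu}_c$. Together these give
\[
\E\big[e^{Z_b}\mid\text{pilot}\big]\le\exp\Big(q_b\sum_c\beta_c\Delta_b(\bar G^{\vmu}_c)\Big),
\]
which is at most $1$ if $S_0$ gives the wrong sign to arm $b$. So for the wrong sign $\sigma$ we have $\E e^{-L_{b,\sigma}}\le\delta/K$, whatever $S_0$ is.

The increments of $W_{b,r}$ are i.i.d., lie in $[-D,D]$, and have mean $\mu_b-\mu_0$. Given the first two phases, Hoeffding's inequality shows that arm $b$ receives the wrong sign with probability at most $\sum_re^{-L_{b,\sigma}}/(r(r+1))=e^{-L_{b,\sigma}}$. A union bound over $b$ proves $\delta$-correctness.

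\subsection{The policy does as well as the best plan}

Consider a convergent sequence of problems. Let $\gamma$ be the gap of the current instance, and let $B=16D^2/\gamma^2$, which stays bounded.

\begin{lemma}\label{lem:oracle}
$\E_{\vmu}[\tau]\le\inf\{\mathcal N+B(L-V)_+\}+o(L)$, where the infimum is over the plans for $S(G)$.
\end{lemma}
\begin{proof}
\emph{Pilot.} Its expected length is $O(L/M)$. For the Poisson rule $w^\circ$, with $n=M^{-2}$ and $|h|\le M$,
\[
w^\circ(h)=e^{-n}\prod_{a,o}\frac{(n/(K+1))^{h_{a,o}}}{h_{a,o}!}\ge e^{-1}\big((K+1)M^3\big)^{-M}=L^{-o(1)} .
\]
Each $\hat p_c(h)$ is unbiased for $p_{G_c^{\vmu}}(h)$. With $m$ units, its variance is at most $1/(mw^\circ(h))=L^{-1+o(1)}$, and the same holds for the single pull. There are $L^{o(1)}$ records. By Chebyshev's inequality, with probability at least $1-L^{-1/4}$ for large $L$, all errors are at most $L^{-1/3}$. Call such a pilot \emph{good}.

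The estimates cover every record that a plan can produce, because a passive plan must use a single pull when $J_c>ML$. Also $\sum_hw(h)\le2^M$ for a rule of depth $M$, as is seen by taking all means equal to $1/2$. After a good pilot and for large $L$, we therefore have $S_0=S(G)$, $\hat\gamma-\gamma=O(L^{-1/3})$, and
\[
|\hat V-V|+|\hat{\mathcal N}-\mathcal N|=O(M^22^ML^{2/3})
\]
for all plans. Since $|V|\le CM^2L$, the chosen plan minimises $\mathcal N+B(L-V)_+$ up to $o(L)$.

\emph{Main phase.} In the active mode its expected length is $\mathcal N$. In a passive mode, the expected number of rounds equals the expected time on the Poisson clock. A census ends at time $m_cn_c/\alpha_c$. A survey ends at a time with mean $m_c/\alpha_c$ and standard deviation $\sqrt{m_c}/\alpha_c$. The expected length is thus at most $\mathcal N+O(\sqrt{ML})$. Given the plan, each $Z_b$ has mean at least $V$ and variance at most $CM^3L$.

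\emph{Final test.} Let $L'$ be the largest $L_{b,\sigma}$ over the arms $b$ and their correct signs $\sigma$. When $r\ge B\max\{L',\ln(r(r+1))\}$, the thresholds for the correct signs are at most $r\gamma/2$. By Hoeffding's inequality, the test then survives round $r$ with probability at most $Ke^{-r\gamma^2/(8D^2)}$. Its conditional expected length is therefore at most $BL'+O(1)$. After a good pilot, the variance bound gives $\E[L'\mid\text{pilot}]\le(L-V)_++o(L)$.

After any pilot, the last two phases have expected length $O(M^2L)$. So pilots that are not good contribute $O(M^2L^{3/4})=o(L)$.
\end{proof}

\subsection{From an allocation to a plan}

For an allocation and a linear form $g$, put $\psi(g)=\inf_x\{R(x)+g(x)\}$ and $\|g\|=\max_\Theta|g|$. The first lemma produces the functions in \eqref{eq:cert}. It adapts the first-order arguments of \cite{csiszar,safe}.

\begin{lemma}\label{lem:dual}
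Let $(\kappa,w)$ be a census or a survey, $g$ a linear form, and $\eps>0$. There is a real function $f$ on records such that $\kappa\,\E_G^wf\ge\psi(g)-\eps$ and $\kappa\ln\E^w_Fe^{f}\le g(\bar F)$. The last inequality holds for all point masses $F$ in a census, and for all $F$ in a survey.
\end{lemma}
\begin{proof}
Dividing $g$ by $\kappa$, we may assume $\kappa=1$. It suffices to find $\xi\ge0$ with $\E_G^w\ln\xi\ge\psi(g)$ and $\E_F^w\xi\le e^{g(\bar F)}$ for the relevant $F$. Indeed, $f=\ln((1-\eta)\xi+\eta e^{-\|g\|})$ then works for small $\eta$. We set $\xi=0$ outside the finite support of $P^w_G$.

\emph{Census.} Let $z_F(h)=\int e^{-g(\lambda)}p_\lambda(h)F(\mathrm d\lambda)$ and $\Phi(F)=\E^w_G\ln(p_G/z_F)$. The function $\Phi$ is lower semicontinuous on the compact set of laws on $\Theta$. It attains a finite minimum at some $F^*$. Put $\xi=p_G/z_{F^*}$ on the support of $P^w_G$. The derivative of $\Phi$ at $F^*$ towards the point mass at $\lambda$ is nonnegative. This reads
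\[
1-e^{-g(\lambda)}\sum_hP^w_\lambda(h)\xi(h)\ge0,
\]
which is the required upper bound.

Next, let $H\sim P^w_G$ and, given $H=h$, draw $\Lambda$ from $e^{-g(\lambda)}p_\lambda(h)F^*(\mathrm d\lambda)/z_{F^*}(h)$. The divergence of this joint law from $F^*(\mathrm d\lambda)P^w_\lambda(h)$ is $\Phi(F^*)-\E g(\Lambda)$. By the chain rule it is at least $\E\,\KL(\Law(H\mid\Lambda),P^w_\Lambda)\ge R(\E\Lambda)$. Hence $\E^w_G\ln\xi=\Phi(F^*)\ge\psi(g)$.

\emph{Survey.} Let $F^*$ minimise $\KL(P^w_G,P^w_F)+g(\bar F)$, and let $g^*=g(\bar F^*)$. Put $\xi=e^{g^*}p_G/p_{F^*}$ on the support of $P^w_G$, so that $\E^w_G\ln\xi=\psi(g)$. The derivative towards any $F$ is nonnegative, which gives
\[
\E^w_F\xi\le e^{g^*}\big(1+g(\bar F)-g^*\big)\le e^{g(\bar F)}.\qedhere
\]
\end{proof}

The second lemma shows that a census with many samples per unit does as well as an informed allocation.

\begin{lemma}\label{lem:informed}
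Let $v$ be the informed allocation of a segment in a tuple of $\mathcal C(t)$. Fix $\eps>0$ and finitely many linear forms $g$. There is a census $(\kappa,w)$ with $\psi_{\kappa,w}(g)\ge\psi_v(g)-\eps$ for all these $g$. In the active mode its load exceeds that of $v$ by at most $\eps$. In the passive modes $w$ is a Poisson rule of duration $\alpha t/\kappa$, and in the agnostic mode it uses the same $u$ as $v$.
\end{lemma}
\begin{proof}
For $\theta\in\Theta$ and $n\in\mathbb R_+^{K+1}$, let
\[
\phi(\theta,n)=\min_{\lambda\in\Theta}\Big\{\sum_an_ad(\theta_a,\lambda_a)+g(\lambda)\Big\}.
\]
Then $|\phi|\le\|g\|$. As the minimum of a lower semicontinuous function over a compact set, $\phi$ is lower semicontinuous. By \eqref{eq:shrink}, it is also the infimum over the rational points of the open cube, for which the objective is continuous in $(\theta,n)$. So $\phi$ is continuous. Choosing near-minimisers among these rational points shows that $\psi_v(g)\le\int\phi(\theta,v(\theta))\,G(\mathrm d\theta)$.

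Approximate $v$ in $L^1(G)$ by a continuous map with the same pointwise constraints. This changes the last integral and the load arbitrarily little, so we may assume that $v$ is continuous. We define a rule for each small $\kappa$.

In the active and proportional modes, the rule first samples each arm $\lceil\kappa^{-1/2}\rceil$ times and forms an estimate $\tilde\theta$. In the active mode it then pulls each arm $a$ another $\lfloor v_a(\tilde\theta)/\kappa\rfloor$ times. In the proportional mode it draws the arms of the remaining visitors from $v(\tilde\theta)/(\alpha t)$. In the agnostic mode it draws all arms from $u$. The Poisson rules have depth $\lceil2\alpha t/\kappa\rceil$.

Let $N_a$ and $\hat\theta_a$ be the number of pulls and the empirical mean of arm $a$ in the final record. For every $\theta$, as $\kappa\to0$, we have $\kappa N_a\to v_a(\theta)$ and $\hat\theta_a\to\theta_a$ in probability. The only exception is $\hat\theta_a$ for an arm with $u_a=0$, which does not affect $\phi$. The variables $\kappa N_a$ are bounded, so the load converges to that of $v$.

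For any pair $(H,\Lambda)$ with $H\sim P_G^w$, \eqref{eq:rd} gives
\[
\E\,\KL\big(\Law(H\mid\Lambda),P^w_\Lambda\big)\ge\E\ln\frac{p_G(H)}{p_{\hat\theta}(H)}+\E\sum_aN_a\,d(\hat\theta_a,\Lambda_a).
\]
Since $w(H)p_{\hat\theta}(H)\le1$, the first term is at least $\E\ln P^w_G(H)$. This is at least $-O(\ln(1/\kappa))$, because the number of records is polynomial in $1/\kappa$. Hence
\[
\psi_{\kappa,w}(g)\ge\E\,\phi\big(\hat\theta,(\kappa N_a)_a\big)-O(\kappa\ln(1/\kappa)).
\]
By bounded convergence, the right side tends to $\int\phi(\theta,v(\theta))\,G(\mathrm d\theta)$.
\end{proof}

\subsection{End of the proof}

Let $t$ satisfy $\Gamma(t)\ge1$, let $\eps>0$, and take a tuple in $\mathcal C(t)$ of value at least $1-\eps$. For each $b$, the inner problem in \eqref{eq:T} is convex, and $(x^\circ_{b,c})_c$ is a strictly feasible point of finite cost. By Lagrangian duality there is $\bar q_b\ge0$ such that
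\[
\sum_c\psi_c(g_{b,c})\ge1-\eps,\qquad\text{where }g_{b,c}=\bar q_b\beta_c\Delta_b .
\]
Replace each informed allocation by the census of Lemma~\ref{lem:informed}. Then apply Lemma~\ref{lem:dual} to obtain functions $\bar f_{b,c}$. None of these objects depends on the index of the sequence.

Take $m_c=J_c\lceil\kappa_cL/J_c\rceil$ if $\rho_c=0$, $m_c=J_c$ if $0<\rho_c<\infty$, and $m_c=\lceil\kappa_cL\rceil$ if $\rho_c=\infty$. In each case $m_c/L\to\kappa_c$. Put
\[
q_b=L\bar q_b,\qquad f_{b,c}=\bar f_{b,c}-\|g_{b,c}\|\,\Big|\frac1{\kappa_c}-\frac L{m_c}\Big| .
\]
Then \eqref{eq:cert} holds. Since $M\to\infty$, this is eventually a plan for $S(G)$. Weak convergence gives $p_{G^{\vmu}_c}(h)\to p_{G_c}(h)$ for each $h$, so
\[
\liminf V/L\ge1-(2C+1)\eps,\qquad\limsup\mathcal N/L\le t+C\eps .
\]
Apply Lemma~\ref{lem:oracle}, let $\eps\to0$, and take the infimum over $t$. This yields $\limsup\E_{\vmu}[\tau]/L\le T^\star(G,\rho)$.

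The law of $\tau$ is invariant under relabelling, so $\E_{\vmu}[\tau]\ge\OPT_\delta(\vmu)$. Theorem~\ref{th:lower} now gives both limits. \qed

\section{Dependence on the number of subpopulations}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:sandwich}}

Consider the plan with one single pull per segment, $f_{b,c}=0$ and $q_b=0$. Lemma~\ref{lem:oracle} gives $\E_{\vmu}[\tau]\le BL+o(L)$, so $T^\star$ is finite by Theorem~\ref{th:upper}.

Every $(G,\rho)$ with $G$ identifiable is the limit of a sequence of problems. Indeed, take $J_c=\lceil\sqrt L\rceil$, $\lceil\rho_cL\rceil$ or $\lceil L^2\rceil$ according to the value of $\rho_c$, and empirical laws converging to $G_c$. Now let $(G^j,\rho^j)\to(G,\rho)$. By Theorem~\ref{th:upper}, for each $j$ there is a problem with $\delta\le1/j$ whose profile and ratios are within $1/j$ of $(G^j,\rho^j)$ in a fixed metric, and whose $\OPT_\delta/L$ is within $1/j$ of $T^\star(G^j,\rho^j)$. These problems converge to $(G,\rho)$. A second use of Theorem~\ref{th:upper} gives $T^\star(G^j,\rho^j)\to T^\star(G,\rho)$.

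For the inequalities, take a sequence converging to $(G,\rho)$. The treatment of the case $\rho_c=0$ in Appendix~\ref{app:lower} never uses $J_c=o(L)$. Applying it to all segments gives $\lim\OPT_\delta/L\ge T^\star(G,0)$. Likewise, the surveys of Appendix~\ref{app:upper} are valid for all $J_c$. Using them in all segments gives $\lim\OPT_\delta/L\le T^\star(G,\infty)$. \qed

\subsection{Proof of Corollary~\ref{cor:uniform}}

If the claim failed, it would fail along a sequence of problems, and by compactness along a convergent one. By Theorem~\ref{th:upper} and Proposition~\ref{prop:sandwich}, the three quantities divided by $L$ then have the same finite limit. This limit is at least $1/\ln4$, so their ratios tend to $1$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

By Proposition~\ref{prop:sandwich} we may assume $\rho<\infty$. Let $T=T^\star(G,0)$ and
\[
\Gamma_b(u)=\inf\Big\{\int\sum_au_ad(\theta_a,\lambda_a(\theta))\,G(\mathrm d\theta):\Delta_b\Big(\int\lambda\,\mathrm dG\Big)\le0\Big\},
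\]
so that $1/T=\sup_u\min_b\Gamma_b(u)$. Suppose that $T^\star(G,\rho)=T$. Then there are $t_j\to T$ and agnostic rules $w_j$ of duration $t_j/\rho$, with arm distributions $u^j\to u$ and values at least $1-o(1)$. Choose $b$ with $T\,\Gamma_b(u)\le1$.

Let $\lambda$ map the support of $G$ into a compact subset of the open cube, with $\Delta_b(\int\lambda\,\mathrm dG)\le0$. Let $Q_\theta$ be laws on records with $\int Q_\theta\,G(\mathrm d\theta)=P_G^{w_j}$. In \eqref{eq:census}, take $\theta\sim G$, $H\sim Q_\theta$ and $\Lambda=\lambda(\theta)$. By convexity of the divergence, the value of $w_j$ is at most
\begin{equation}\label{eq:transport}
\rho\int\KL\big(Q_\theta,P^{w_j}_{\lambda(\theta)}\big)\,G(\mathrm d\theta).
\end{equation}
For $Q_\theta=P^{w_j}_\theta$, the chain rule bounds \eqref{eq:transport} by $t_j\int\sum_au^j_ad(\theta_a,\lambda_a(\theta))\,\mathrm dG$. If $u_0$ or $u_b$ were zero, we could set that coordinate of $\lambda$ equal to the other one and leave the rest unchanged. The bound would then tend to $0$. So $u_0,u_b>0$.

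For $q\ge0$, let $\lambda(\theta)$ minimise $u_0d(\theta_0,\lambda_0)+u_bd(\theta_b,\lambda_b)+q\Delta_b(\lambda)$, with the other coordinates equal to those of $\theta$. As $q$ goes from $0$ to $\infty$, $\Delta_b(\int\lambda\,\mathrm dG)$ moves continuously from a positive value to $-1$. Fix $q>0$ at which it vanishes. The resulting map attains $\Gamma_b(u)$ and stays in a compact subset of the open cube. Its first-order condition is
\[
\frac{\theta_0}{\lambda_0(\theta)}=1\pm\frac q{u_0}\big(1-\lambda_0(\theta)\big),
\]
with a fixed sign. If this ratio were constant under $G$, then $\lambda_0(\theta)$ and $\theta_0$ would be constant. So $\ln(\theta_0/\lambda_0(\theta))$ has variance $s^2>0$. Let $\chi(\theta)$ be this bounded function minus its mean.

Define $Q_\theta$ from $P_\theta^{w_j}$ by moving the signed mass $\eta\chi(\theta)$ from the record $\ee_{0,1}$ to the record $\emptyset$. The probabilities of these two records are bounded below, uniformly over the support of $G$ and large $j$. So $Q_\theta$ is a law for small $\eta>0$, and its $G$-average is still $P_G^{w_j}$. By Taylor's formula, the integral in \eqref{eq:transport} changes by
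\[
-\eta\int\chi(\theta)\ln\frac{\theta_0}{\lambda_0(\theta)}\,G(\mathrm d\theta)+O(\eta^2)=-\eta s^2+O(\eta^2),
\]
uniformly in large $j$. For a small fixed $\eta$, the values of the $w_j$ thus have limit superior at most $T\,\Gamma_b(u)-\rho\eta s^2/2<1$. This is a contradiction. \qed

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

Write $\Delta(x)=x_1-x_0$. We use the variational inequality $\KL(Q,P)\ge\E_Q\ln\xi-\ln\E_P\xi$, valid for $\xi\ge0$.

\paragraph{The case $\rho=0$.}
For $\theta_a\in\{0,1\}$ we have $d(\theta_a,\lambda_a)\ge|\theta_a-\lambda_a|$. So the agnostic allocation with $u=(1/2,1/2)$ has value at least $t\gamma/2$.

\paragraph{Active mode.}
By Proposition~\ref{prop:sandwich} it suffices to treat $\rho=\infty$. Take $\kappa=t/2$ and the rule that pulls each arm once, with responses $O_0$ and $O_1$. For $\xi=1+O_1-O_0$ we have $\E^w_F\xi=1+\Delta(\bar F)$ and $\E^w_G\ln\xi=\gamma\ln2$. The value is thus at least $t\gamma(\ln2)/2$, which exceeds $1$ at $t=3/\gamma$.

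\paragraph{Passive modes, upper bound.}
It suffices to treat the agnostic mode with $u=(1/2,1/2)$. At $\rho=\infty$, Pinsker's inequality gives a value of at least $t\gamma^2/2$. Hence $T^\star(G,\rho)\le2/\gamma^2$.

For the other bound take $t=4\sqrt{\rho/\gamma}$, and the Poisson rule of depth $2$ and duration $n=t/\rho\le1$. Its record contains one pull of each arm with probability $\pi\ge n^2/(4e)$. Let $\xi=1+O_1-O_0$ in that case, and $\xi=1$ otherwise. Then $\ln\E_\lambda^w\xi\le\pi\Delta(\lambda)$. Apply the variational inequality conditionally on $\Lambda$, and use $\E\Delta(\Lambda)\le0$. The value is at least $\rho\pi\gamma\ln2\ge4(\ln2)/e>1$.

\paragraph{Passive modes, lower bound.}
Let $t<\min\{\sqrt{\rho/\gamma},1/(12\gamma^2)\}$, and let $w$ be any Poisson rule of duration $n=t/\rho\le1/4$. The probability $s$ that $|H|\le1$ does not depend on $\theta$, and $s\ge e^{-n}(1+n)\ge e^{-n^2/2}$. Put $y=2\gamma/((1-\gamma)s)$, so that $y\le3\gamma\le3/8$.

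Draw $\theta\sim G$ and $H\sim P^w_\theta$. Set $\Lambda=\theta$, except that $\Lambda$ is changed to $(1,0)$
\begin{itemize}
\item with probability $y$, if $\theta=(1,1)$ and $H=\ee_{0,1}$, or if $\theta=(0,0)$ and $H=\ee_{1,0}$;
\item with probability $y/2$, if $\theta\in\{(0,0),(1,1)\}$ and $H=\emptyset$.
\end{itemize}
Then $\PP(\Lambda=(1,0),H=h)=\gamma P^w_{(1,0)}(h)\mathbf 1\{|h|\le1\}/s$. So $\Lambda=(1,0)$ has probability $\gamma$, and $\E\Delta(\Lambda)=0$.

The conditional divergence in \eqref{eq:census} is $0$ at $\Lambda=(0,1)$, and $\ln(1/s)\le n^2/2$ at $\Lambda=(1,0)$. At $\Lambda=(0,0)$ or $(1,1)$, the conditional law of $H$ has density $(1-Y)/\E(1-Y)$ with respect to $P^w_\Lambda$. Here $Y\in[0,y]$, and $Y=y/2$ on the event $H=\emptyset$, which has probability at least $1-n$. The divergence is at most the variance of this density, which is at most $ny^2/(4(1-y)^2)\le6n\gamma^2$. Since $w$ was arbitrary,
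\[
\Gamma(t)\le\rho\Big(\frac{\gamma n^2}2+6n\gamma^2\Big)=\frac{\gamma t^2}{2\rho}+6t\gamma^2<1 .
\]
This proves the lower bound. \qed

\end{document}
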